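# Stationary Doubly Diffusive Flows in the Energy Space: Uniqueness, Optimal Control and Numerical Approximation without Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary doubly diffusive flow with temperature-dependent viscosity in two and three dimensions. Existing uniqueness theorems require a velocity with more than finite energy. We remove this requirement. On every bounded open set, for Lipschitz viscosity and buoyancy, $H^1$ boundary data and an $H^{-1}$ force, the weak solution is unique if the data are small in these norms. Suppose the viscosity and buoyancy also have Lipschitz derivatives. Then, for boundary data of any size and an open dense set of *regular* forces, there are finitely many weak solutions, all nonsingular. Moreover, locally optimal controls with nonsingular states satisfy a first order optimality system.

On Lipschitz polytopes with quasi-uniform or algebraically graded meshes, we prove small-data uniqueness, uniformly in the mesh, for a Crouzeix–Raviart scheme and for an $H(\mathrm{div})$-conforming scheme for which this was open. For every regular force in $L^{4/3}$ and all fine meshes, the Crouzeix–Raviart scheme has exactly as many solutions as the continuous problem, and they converge strongly. The proofs rest on the fact that the difference of two temperatures is bounded, even when neither temperature is.

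## 1. Introduction

We consider the optimal control problem

$$
\min_{U\in\mathcal U_{ad}} J(u,y,U)=\tfrac12\|u-u_d\|^2+\tfrac12\|y-y_d\|^2+\tfrac\lambda2\|U\|^2 \tag{1.1}
$$

subject to

$$
\begin{aligned}
\mathbf K^{-1}u+(u\cdot\nabla)u-\operatorname{div}(\nu(y)\nabla u)+\nabla p&=F(y)+U, \qquad \operatorname{div}u=0 &&\text{in }\Omega,\\
-\operatorname{div}(D\nabla y)+(u\cdot\nabla)y&=0&&\text{in }\Omega,\\
u=0,\qquad y&=y_1&&\text{on }\partial\Omega .
\end{aligned}\tag{1.2}
$$

The unknowns are the velocity $u$, the pressure $p$ and the pair $y=(T,S)^\top$ of temperature and concentration. The targets $u_d,y_d$ are square integrable, and $\lambda>0$. The set $\mathcal U_{ad}\subset L^2(\Omega)^d$ is given by componentwise bounds $U_a\le U\le U_b$, where $U_a\le U_b$ lie in $L^2(\Omega)^d$. This is the problem of Tushar, Khan and Mohan [1], except that we let the viscosity depend on both scalars.

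### 1.1. Assumptions

The following two conditions hold throughout.

**(A1)** $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded and open, and $y_1\in H^1(\mathbb R^d)^2$. The boundary condition means $y-y_1\in H^1_0(\Omega)^2$. On a Lipschitz domain this allows every boundary datum in $H^{1/2}$.

**(A2)** The maps $\nu:\mathbb R^2\to[\nu_1,\nu_2]$, with $\nu_1>0$, and $F:\mathbb R^2\to\mathbb R^d$ have Lipschitz constants $\gamma_\nu,\gamma_F>0$, and $F(0)=0$. The matrix field $\mathbf K^{-1}$ is measurable, bounded and positive semidefinite. The constant matrix $D$, which need not be symmetric, satisfies $s^\top Ds\ge\alpha_2|s|^2$ with $\alpha_2>0$.

The next condition is used only where stated.

**(A3)** $\nu$ and $F$ are differentiable, with Lipschitz derivatives.

### 1.2. Related works

For the stationary Navier–Stokes equations, small-data uniqueness, the generic finiteness theorem of Foias and Temam [8], and the approximation of nonsingular solutions [9] are available for finite-energy solutions. The obstacle to such a theory for (1.2) is the term

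$$
\int_\Omega\big(\nu(y)-\nu(y')\big)\nabla u':\nabla(u-u'),\tag{1.3}
$$

which appears when two solutions are compared. In three dimensions the energy estimate controls $y-y'$ in $L^6$, so Hölder's inequality asks for $\nabla u'\in L^3$.

For this reason, uniqueness has been proved under additional regularity since the work of Lorca and Boldrini [3]. Bürger, Méndez and Ruiz-Baier [5] assume $u\in W^{1,\infty}$; see also [4]. The analysis in [1, 2] rests on $H^{3/2+\delta}$ regularity, and [1, Section 6] also assumes an $L^3$ bound for the discrete velocity gradient. Uniqueness for the $H(\mathrm{div})$-conforming scheme of [5] is recorded as open in [2, Section 1.3]. Recent uniqueness theorems for related models [6, 7] still assume regularity. Weak solutions need not have this regularity, even for small data (Remark 2.6). To our knowledge, uniqueness in the energy class has not been proved before.

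Several of our tools are classical.

- Boundedness of Newtonian potentials of Kato-class functions is well known [10].
- The discrete maximum norm bound uses weighted norms, following Natterer [11] and Nitsche [12]. It also uses the positivity of $-\Delta$ against its fundamental solution, an idea developed by Maz'ya [13]. Related discrete bounds, for more integrable data, are known on nonobtuse meshes [14] and on quasi-uniform meshes [15].
- The treatment of nonconformity follows Gudi [16] and Veeser and Zanotti [17].

### 1.3. Main contributions and outline

We estimate (1.3) by placing $y-y'$ in $L^\infty$. The function $D(y-y')$ vanishes on the boundary, and its Laplacian is a sum of products of an $H^1_0$ function and an $L^2$ function. In three dimensions such a product lies in $L^{3/2}$, which just fails to guarantee a bounded potential. Hardy's inequality shows that the potential of a product is nevertheless bounded. This leads to the following results.

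1. On every bounded open set, weak solutions are unique for data that are small in the energy norms (Theorem 2.4). This includes temperature-dependent conductivity (Theorem 2.5).
2. Under (A3), with no smallness, the state operator is a proper $C^1$ Fredholm map, and generically there are finitely many solutions (Theorem 2.7). An optimality system holds at local minimizers with nonsingular state (Theorem 3.2).
3. On Lipschitz polytopes with meshes satisfying the grading condition (4.1), discrete solutions are unique for small data. This holds for a Crouzeix–Raviart scheme and for the scheme of [5] (Theorems 4.5 and 4.6).
4. On the same meshes, under (A3), the Crouzeix–Raviart scheme approximates every nonsingular solution with force in $L^{4/3}$. For regular forces and fine meshes it has no other solutions (Theorem 4.10). Discrete optimal controls converge along subsequences if some optimal state is nonsingular (Theorem 5.1).

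### 1.4. Notations

We write $\|\cdot\|_r$ for the $L^r(\Omega)$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\|\cdot\|_{r,K}$ for the norm on a subset $K$. The integral of a scalar product is $(\cdot,\cdot)$. Functions in $H^1_0(\Omega)$ are extended by zero. The constants $C_2,C_4$ satisfy $\|v\|_r\le C_r\|\nabla v\|$ on $H^1_0(\Omega)$, and both embeddings are compact. We write $A\lesssim B$ for $A\le CB$, where $C$ never depends on the mesh size.

## 2. The governing equation

Let $X=\{v\in H^1_0(\Omega)^d:\operatorname{div}v=0\}$, with norm $\|\nabla v\|$, and let $\mathcal M=H^1_0(\Omega)^2$. Set

$$
a(y;u,v)=(\mathbf K^{-1}u,v)+(\nu(y)\nabla u,\nabla v),\qquad c(w,z,s)=((w\cdot\nabla)z,s)=((\nabla z)w,s).
$$

For $w\in X$ and $z,s\in H^1(\mathbb R^d)$,

$$
c(w,z,s)=-c(w,s,z),\qquad |c(w,z,s)|\le\|w\|_4\|\nabla z\|\|s\|_4 .\tag{2.1}
$$

By the Lax–Milgram lemma, each $u\in X$ determines a unique $y=Y(u)\in y_1+\mathcal M$ with

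$$
(D\nabla y,\nabla s)+c(u,y,s)=0\qquad\forall s\in\mathcal M .\tag{2.2}
$$

Define $N:X\to X'$ by

$$
\langle N(u),v\rangle=a(Y(u);u,v)+c(u,u,v)-(F(Y(u)),v).
$$

The *weak solutions* of (1.2) with force $U\in X'$ are the pairs $(u,Y(u))$ with $N(u)=U$. On a Lipschitz domain, for $U\in H^{-1}(\Omega)^d$, de Rham's theorem supplies a pressure $p\in L^2$ of zero mean.

Let $\Phi(x)=1/(4\pi|x|)$ if $d=3$, and $\Phi(x)=\frac1{2\pi}\log(\operatorname{diam}\Omega/|x|)$ if $d=2$.

**Lemma 2.1 (Potential estimate).** *If $\theta\in H^1_0(\Omega)$ and $-\Delta\theta=f\in L^{4/3}(\Omega)$, then $|\theta(x)|\le\int_\Omega\Phi(x-\xi)|f(\xi)|\,d\xi$ almost everywhere. Moreover,*

$$
\sup_{x\in\Omega}\int_\Omega\Phi(x-\xi)|w(\xi)||g(\xi)|\,d\xi\le C_H\|\nabla w\|\|g\|\qquad\forall w\in H^1_0,\ g\in L^2 .\tag{2.3}
$$

*For $d=3$ one may take $C_H=1/(2\pi)$.*

*Proof.* The potential $P=\Phi*(|f|1_\Omega)$ belongs to $W^{2,4/3}_{loc}(\mathbb R^d)\subset H^1_{loc}(\mathbb R^d)$. It is nonnegative in $\Omega$, so $(\pm\theta-P)_+\in H^1_0(\Omega)$. Testing $-\Delta(\pm\theta-P)\le0$ with this function shows that it vanishes.

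The integral in (2.3) is at most $\|\Phi(x-\cdot)w\|\|g\|$. For $d=3$ apply Hardy's inequality $\||x-\cdot|^{-1}w\|\le2\|\nabla w\|$. For $d=2$ use that $\Phi(x-\cdot)$ is bounded in $L^4(\Omega)$. ∎

For $u,w\in X$ and $G\in L^2(\Omega)^{2\times d}$, let $\theta=S_u(w,G)\in\mathcal M$ solve

$$
(D\nabla\theta,\nabla s)+c(u,\theta,s)=-(Gw,s)\qquad\forall s\in\mathcal M .
$$

Subtracting two instances of (2.2) gives

$$
Y(u)-Y(u')=S_u\big(u-u',\nabla Y(u')\big).\tag{2.4}
$$

**Lemma 2.2 (Boundedness of differences).** *The function $\theta=S_u(w,G)$ satisfies*

$$
\|\nabla\theta\|\le\frac{C_4}{\alpha_2}\|w\|_4\|G\|,\qquad
\|\theta\|_\infty\le\frac{C_H}{\alpha_2}\Big(1+\frac{C_4^2}{\alpha_2}\|\nabla u\|\Big)\|\nabla w\|\|G\|.
$$

*Proof.* The first bound follows by testing with $\theta$. For a unit vector $\zeta\in\mathbb R^2$ we have

$$
-\Delta(\zeta\cdot D\theta)=-\zeta\cdot\big(Gw+(\nabla\theta)u\big).
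$$

Lemma 2.1 therefore gives $\|D\theta\|_\infty\le C_H(\|\nabla w\|\|G\|+\|\nabla u\|\|\nabla\theta\|)$. Now use $|D\theta|\ge\alpha_2|\theta|$ and the first bound. ∎

The proof uses no maximum principle for the cross-diffusion system.

**Lemma 2.3 (Energy estimates and compactness).** *The map $N$ is onto and proper. There are $\varepsilon_0,C>0$, depending only on $\Omega$ and the coefficients, such that*

$$
\|\nabla u\|+\|Y(u)\|_{H^1}\le C\big(\|z\|_{H^1}+\|N(u)\|_{X'}\big)\tag{2.5}
$$

*for all $u\in X$ and all $z\in y_1+\mathcal M$ with $\|z\|_4\le\varepsilon_0$. Such a $z$ always exists, and $z=y_1$ is admissible if $\|y_1\|_{H^1(\mathbb R^d)}$ is small.*

*Proof.* The lifting argument is standard [2, 3]. A suitable $z$ exists because $C_c^\infty(\Omega)$ is dense in $L^4(\Omega)$. Write $Y(u)=z+y_0$ and test (2.2) with $y_0$. By (2.1),

$$
\alpha_2\|\nabla y_0\|\le|D|\|\nabla z\|+C_4\varepsilon_0\|\nabla u\|.
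$$

With $\varepsilon_0=\nu_1\alpha_2/(2\gamma_FC_2^2C_4)$ we obtain

$$
\langle N(u),u\rangle\ge\nu_1\|\nabla u\|^2-\gamma_FC_2\|Y(u)\|\|\nabla u\|\ge\tfrac{\nu_1}2\|\nabla u\|^2-C\|z\|_{H^1}\|\nabla u\|.
$$

This proves (2.5) and the coercivity of $N$.

Let $u_n\rightharpoonup u$ in $X$. Then $u_n\to u$ in $L^4$, so $y_n:=Y(u_n)\to y:=Y(u)$ in $H^1$ by (2.4) and Lemma 2.2. Dominated convergence gives $\nu(y_n)\nabla v\to\nu(y)\nabla v$ in $L^2$ for each $v\in X$. Hence $N(u_n)\rightharpoonup N(u)$. Galerkin's method and Brouwer's theorem now show that $N$ is onto.

If $N(u_n)$ converges strongly, then by (2.5) a subsequence of $u_n$ converges weakly to some $u$. With $w_n=u_n-u$,

$$
\nu_1\|\nabla w_n\|^2\le\langle N(u_n),w_n\rangle-a(y_n;u,w_n)-c(u_n,u_n,w_n)+(F(y_n),w_n)\to0 .
$$

Thus $N$ is proper. ∎

**Theorem 2.4 (Uniqueness of weak solutions).** *Let $u,u'\in X$ satisfy $\|\nabla u\|,\|\nabla u'\|\le M_u$ and $\|\nabla Y(u')\|\le M_y$, and suppose that*

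$$
\kappa:=\nu_1-C_4^2M_u-\frac{\gamma_FC_2^2C_4^2}{\alpha_2}M_y-\frac{\gamma_\nu C_H}{\alpha_2}\Big(1+\frac{C_4^2M_u}{\alpha_2}\Big)M_uM_y>0 .
$$

*Then $\langle N(u)-N(u'),u-u'\rangle\ge\kappa\|\nabla(u-u')\|^2$.*

*Consequently, there is $\varepsilon>0$, depending only on $\Omega$ and the coefficients, such that (1.2) has exactly one weak solution whenever $\|y_1\|_{H^1(\mathbb R^d)}+\|U\|_{X'}\le\varepsilon$. For two such forces $U,U'$ and the same $y_1$,*

$$
\|\nabla(u-u')\|+\|\nabla(y-y')\|+\|y-y'\|_\infty\lesssim\|U-U'\|_{X'} .
$$

*Proof.* Put $w=u-u'$, $y=Y(u)$ and $y'=Y(u')$. Then

$$
\begin{aligned}
\langle N(u)-N(u'),w\rangle
&=a(y;w,w)+c(w,u',w)-(F(y)-F(y'),w)+\big((\nu(y)-\nu(y'))\nabla u',\nabla w\big)\\
&\ge(\nu_1-C_4^2M_u)\|\nabla w\|^2-\big(\gamma_FC_2^2\|\nabla(y-y')\|+\gamma_\nu M_u\|y-y'\|_\infty\big)\|\nabla w\|.
\end{aligned}
$$

Inserting (2.4) and Lemma 2.2 gives the first claim. For small data, (2.5) with $z=y_1$ bounds every weak solution with $M_u,M_y\le C\varepsilon$. Hence $\kappa\ge\nu_1/2$ if $\varepsilon$ is small. The remaining claims follow from Lemmas 2.2 and 2.3. ∎

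The next result covers a temperature-dependent conductivity, as in the generalized Boussinesq model of [3]. In that case $B$ is the Kirchhoff transform.

**Theorem 2.5 (Variable diffusivity).** *Replace $D$ in (1.2) by the Jacobian $D(y)=B'(y)$ of a map $B:\mathbb R^2\to\mathbb R^2$. Assume that $D(\cdot)$ is bounded and Lipschitz, and that $s^\top D(y)s\ge\alpha_2|s|^2$. If $\|y_1\|_{H^1(\mathbb R^d)}+\|U\|_{X'}$ is small enough, there is at most one weak solution in $X\times(y_1+\mathcal M)$.*

*Proof.* The proof of (2.5) is unchanged for weak solutions. So the gradients of any two solutions $(u,y)$, $(u',y')$ have $L^2$ norms at most $M$, where $M\le1$ is as small as we wish. Put

$$
w=u-u',\qquad \theta=y-y',\qquad \Theta=B(y)-B(y')\in\mathcal M,\qquad Z=\|\nabla w\|+\|\nabla\theta\|.
$$

Then $\Delta\Theta=(\nabla y')w+(\nabla\theta)u$. The energy estimate and Lemma 2.1 give $\|\nabla\Theta\|+\|\Theta\|_\infty\lesssim MZ$. Since

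$$
\alpha_2|\theta|\le|\Theta|,\qquad D(y)\nabla\theta=\nabla\Theta-(D(y)-D(y'))\nabla y',
$$

we get $\|\theta\|_\infty+\|\nabla\theta\|\lesssim MZ$. Testing the momentum equations with $w$, as in Theorem 2.4, gives

$$
\|\nabla w\|\lesssim M\|\nabla w\|+\|\nabla\theta\|+M\|\theta\|_\infty .
$$

Hence $Z\lesssim MZ$, and $Z=0$ for small $M$. ∎

From now on $D$ is constant again.

**Remark 2.6 (Lack of regularity).** Let $d=3$, $0\in\Omega$ and $y_1=0$. Take $u=\epsilon\operatorname{curl}(0,0,\chi|x|^{7/8})$, where $\chi\in C_c^\infty(\Omega)$ equals one near $0$. Then $(u,0)$ solves (1.2) with a force $U=O(\epsilon|x|^{-17/8})$, which is small in $L^{4/3}$ for small $\epsilon$. Near $0$, the gradient $\nabla u$ is homogeneous of degree $-9/8$. So $\nabla u\notin L^3$ and $u\notin H^{3/2}$. In particular, the regularity stated in [1, Lemma 2.3] cannot hold for all small forces in $L^{4/3}$. Theorem 2.4 does apply to this solution.

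**Theorem 2.7 (Data of arbitrary size).** *Assume (A3). Then $N$ is of class $C^1$. With $y=Y(u)$ and $\theta=S_u(w,\nabla y)$,*

$$
\langle N'(u)w,v\rangle=a(y;w,v)+c(u,w,v)+c(w,u,v)+\big((\nu'(y)\cdot\theta)\nabla u,\nabla v\big)-(F'(y)\theta,v),\tag{2.6}
$$

*and $N'(u)$ is Fredholm of index zero.*

*Call $u$ **nonsingular** if $N'(u)$ is invertible, and call $U$ **regular** if every solution of $N(u)=U$ is nonsingular. The regular forces form an open dense subset of each of $X'$, $L^{4/3}(\Omega)^d$ and $L^2(\Omega)^d$. A regular force has finitely many weak solutions, and locally these are $C^1$ functions of the force.*

*Proof.* *Differentiability.* By (2.4), $Y(u+w)=Y(u)+L_wY(u+w)$, where $L_wz=S_u(w,\nabla z)$. By Lemma 2.2, for small $w$ the power series

$$
Y(u+w)-Y(u)=\sum_{j\ge1}L_w^jY(u)
$$

converges in $\mathcal M\cap L^\infty$. Thus $u\mapsto Y(u)-Y(0)$ is analytic with values in this space. By (A3), the maps $\theta\mapsto\nu(Y(0)+\theta)$ and $\theta\mapsto F(Y(0)+\theta)-F(Y(0))$ are $C^1$ from $L^\infty$ to $L^\infty$. The chain rule gives $N\in C^1$ and (2.6).

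*Fredholm property.* The first term of (2.6) defines an isomorphism $X\to X'$. Let $w_n\rightharpoonup0$ and $\theta_n=S_u(w_n,\nabla y)$. By Lemma 2.2, $\theta_n\to0$ in $H^1$ and $\theta_n$ is bounded in $L^\infty$. Hence $|\theta_n||\nabla u|\to0$ in $L^2$ by dominated convergence. The two convective terms have norm at most $C\|w_n\|_4\to0$, by (2.1). So all terms after the first are compact.

*Genericity.* Openness, finiteness and $C^1$ dependence follow from properness and the inverse function theorem. For density we argue in the spirit of [8]. Fix $U$. The set $N^{-1}(U)$ is compact, and $C_c^\infty(\Omega)^d$ has dense image in $X'$. Hence there are a finite-dimensional space $Z\subset C_c^\infty(\Omega)^d$ and an open set $O\supset N^{-1}(U)$ such that

$$
\operatorname{ran}N'(u)+Z=X'\qquad\text{for all }u\in O .
$$

By properness, $N^{-1}(U+g)\subset O$ for small $g\in Z$. The set $\{(u,g)\in O\times Z:N(u)=U+g\}$ is a separable $C^1$ manifold of dimension $\dim Z$. By Sard's theorem, almost every $g$ is a regular value of its projection onto $Z$. For such a small $g$ and each $u\in N^{-1}(U+g)$, we have $Z\subset\operatorname{ran}N'(u)$. So $N'(u)$ is onto, and therefore invertible. ∎

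For small data, Theorem 2.4 shows that $N'(u)$ is coercive at the solution, which is therefore nonsingular.

## 3. First order necessary optimality conditions

We assume (A3) in this section. Since a control may have several states, we minimize $J(u,Y(u),U)$ over the pairs $(u,U)\in X\times\mathcal U_{ad}$ with $N(u)=U$.

The adjoint transport equation contains the product $\nabla u:\nabla\varphi$, which is known only to be integrable. We solve it by transposition. Fix $u\in X$. For $f\in L^2(\Omega)^2$, let $\theta_f\in\mathcal M$ be the weak solution of $-\operatorname{div}(D\nabla\theta_f)+(u\cdot\nabla)\theta_f=f$.

**Lemma 3.1 (Adjoint transport equation).** *For $q\in L^1(\Omega)^2$ there is a unique $\eta\in L^2(\Omega)^2$ with $(\eta,f)=(q,\theta_f)$ for all $f\in L^2(\Omega)^2$. We call it the solution of $-\operatorname{div}(D^\top\nabla\eta)-(u\cdot\nabla)\eta=q$ with zero boundary values. For all $w\in X$ and $G\in L^2(\Omega)^{2\times d}$,*

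$$
\big\||\eta||w|\big\|\le C(u)\|q\|_1\|\nabla w\|,\qquad(Gw,\eta)=-(q,S_u(w,G)).\tag{3.1}
$$

*Proof.* Since $\Phi(x-\cdot)$ is bounded in $L^2(\Omega)$, the proof of Lemma 2.2 gives $\|\theta_f\|_\infty\le C(u)\|f\|$. The Riesz theorem then defines $\eta$.

For bounded $G$, the identity in (3.1) is the definition of $\eta$ with $f=Gw$. Lemma 2.2 now gives $|(\eta\otimes w,G)|\le C(u)\|q\|_1\|\nabla w\|\|G\|$. This proves the estimate, and the identity extends to all $G$ by density. ∎

**Theorem 3.2 (Optimality system).** *Problem (1.1)–(1.2) has a global minimizer. Let $(\bar u,\bar U)$ be a local minimizer in $X\times L^2$ with $\bar u$ nonsingular, and let $\bar y=Y(\bar u)$. Then there is a unique pair $(\varphi,\eta)\in X\times L^2(\Omega)^2$ such that*

$$
a(\bar y;v,\varphi)+c(\bar u,v,\varphi)+c(v,\bar u,\varphi)+c(v,\bar y,\eta)=(\bar u-u_d,v)\quad\forall v\in X,\tag{3.2}
$$

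$$
-\operatorname{div}(D^\top\nabla\eta)-(\bar u\cdot\nabla)\eta=\bar y-y_d+F'(\bar y)^\top\varphi-(\nabla\bar u:\nabla\varphi)\,\nu'(\bar y),\tag{3.3}
$$

*the latter in the sense of Lemma 3.1. It satisfies*

$$
(\lambda\bar U+\varphi,U-\bar U)\ge0\qquad\forall U\in\mathcal U_{ad}.
$$

*Proof.* A minimizing sequence of controls has a subsequence that converges weakly in $L^2$, hence strongly in $X'$. Lemma 2.3 and lower semicontinuity give a minimizer.

Write $\theta_v=S_{\bar u}(v,\nabla\bar y)$, and let $q$ be the right side of (3.3). If (3.3) holds, then $c(v,\bar y,\eta)=-(q,\theta_v)$ by (3.1). In view of (2.6), equation (3.2) is then equivalent to

$$
\langle N'(\bar u)v,\varphi\rangle=(\bar u-u_d,v)+(\bar y-y_d,\theta_v)\qquad\forall v\in X .
$$

This has exactly one solution $\varphi$, which determines $\eta$.

Near $\bar U$, the local inverse of $N$ defines a $C^1$ reduced cost $j$. Taking $v=N'(\bar u)^{-1}g$ above gives $j'(\bar U)g=(\lambda\bar U+\varphi,g)$. The variational inequality follows from the convexity of $\mathcal U_{ad}$. ∎

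## 4. Numerical analysis of the state equation

From now on $\Omega$ is a connected Lipschitz polytope and $U\in L^{4/3}(\Omega)^d$. We consider conforming simplicial meshes $\mathcal T_h$ with a fixed shape-regularity constant, element diameters $h_K$, and $h=\max h_K$. We require that, for fixed $\mu\in(0,1]$ and $c_g\ge1$,

$$
h_{K'}\le c_g\,h_K^{\mu}\big(h_K+\operatorname{dist}(K,K')\big)^{1-\mu}\qquad\forall K,K'\in\mathcal T_h.\tag{4.1}
$$

Quasi-uniform meshes have $\mu=1$. Condition (4.1) also holds for the usual meshes graded towards a set $\Sigma$ of corners and edges, for which $h_K\simeq H(\operatorname{dist}(K,\Sigma)+H^{1/\mu})^{1-\mu}$. This follows from $H\lesssim h_K^\mu$ and the triangle inequality. No acuteness condition is imposed.

Faces are denoted by $e$ and jumps by $[\cdot]$; on boundary faces the jump is the trace. Gradients of piecewise smooth functions are taken elementwise, also in the forms $a$ and $c$. Put

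$$
|v|_h=\|\nabla_hv\|,\qquad\|v\|_{1,h}^2=|v|_h^2+\sum_eh_e^{-1}\|[v]\|_{2,e}^2 .
$$

Let $\mathrm{CR}$ be the space of piecewise affine functions with single-valued face means [18]. Let $\mathrm{CR}_0$ be the subspace with zero means on boundary faces. On $\mathrm{CR}_0$ the two norms above are equivalent.

For piecewise polynomials $w$ of fixed degree we use two standard facts [19, 20]. First, $\|w\|_6\lesssim\|w\|_{1,h}$. Second, nodal averaging gives $w^c\in H^1_0(\Omega)$ with

$$
\|\nabla w^c\|^2+\sum_Kh_K^{-2}\|w-w^c\|_{2,K}^2\lesssim\|w\|_{1,h}^2 .\tag{4.2}
$$

### 4.1. Discrete stability properties

The comparison argument of Lemma 2.1 is not available on these meshes. We replace it by an energy estimate with a superharmonic weight. Let $x_K$ be the barycentre of $K$, and set

$$
\Phi_K(x)=(|x-x_K|+h_K)^{-1}\quad(d=3),\qquad\Phi_K(x)=1+\big|\log(|x-x_K|+h_K)\big|\quad(d=2).
$$

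**Proposition 4.1 (Discrete potential estimate).** *Let $\mathcal S_h$ be $\mathrm{CR}_0$, or the Lagrange space of degree $k\ge1$ with zero trace. Let $f\ge0$ be integrable. If $\theta\in\mathcal S_h$ satisfies $|(\nabla_h\theta,\nabla_hs)|\le(f,|s|)$ for all $s\in\mathcal S_h$, then*

$$
\|\theta\|_\infty\lesssim\max_K\,(f,\Phi_K).
$$

*Proof.* *Step 1: the weight.* Let $|\theta|$ attain its maximum on $K_0$. For $\Lambda\ge1$, to be fixed later, put

$$
\rho=\Lambda h_{K_0},\qquad\sigma(x)=\big(|x-x_{K_0}|^2+\rho^2\big)^{1/2}.
$$

By (4.1),

$$
h_K/\sigma\le\delta\,(\rho/\sigma)^\mu\quad\text{on }K,\qquad\delta:=2c_g\Lambda^{-\mu}.\tag{4.3}
$$

We require $\delta\le1/2$, so that $\sigma$ varies by at most a factor two on each element. Until $\Lambda$ is fixed, all constants are independent of it.

Let $\Psi=1/\sigma$ if $d=3$, and $\Psi=1+\log\big((1+\Lambda)\operatorname{diam}\Omega/\sigma\big)$ if $d=2$. Then $-\Delta\Psi=d\rho^2\sigma^{-d-2}$. With $b=d-2+\mu$, define

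$$
\omega=\Psi-\tfrac14\rho^\mu\sigma^{-b},\qquad W=\rho^\mu\sigma^{-d-\mu}.
$$

A computation gives $\Delta\sigma^{-b}=b\sigma^{-d-\mu}\big(\mu-(d+\mu)\rho^2/\sigma^2\big)$. Since $\rho\le\sigma$ and $b(d+\mu)/4\le d$, we have in $\Omega$

$$
-\Delta\omega\ge\tfrac{\mu^2}4W,\qquad\tfrac34\sigma^{2-d}\le\omega\le\Psi,\qquad|\nabla\omega|\lesssim\sigma^{1-d},\qquad|\nabla^2\omega|\lesssim\sigma^{-d}.\tag{4.4}
$$

*Step 2: the error terms.* Set

$$
Q=\int_\Omega\big(\sigma^{2-d}|\nabla_h\theta|^2+W\theta^2\big),\qquad
R_K=|K|h_K\big(\sigma^{-d}\|\theta\|_{\infty,K}+\sigma^{1-d}\|\nabla\theta\|_{\infty,K}\big)\|\nabla\theta\|_{\infty,K},
$$

where $\sigma$ is evaluated at $x_K$ in $R_K$. By (4.3),

$$
h_K\sigma^{1-d}\le\delta\sigma^{2-d},\qquad h_K\sigma^{-d}\le\delta(\sigma^{2-d}W)^{1/2}.
$$

Inverse estimates and Young's inequality give $\sum_KR_K\lesssim\delta Q$.

*Step 3: the weighted identity.* Integration by parts yields

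$$
(\nabla_h\theta,\nabla_h(\omega\theta))=\int_\Omega\omega|\nabla_h\theta|^2-\frac12\int_\Omega\theta^2\Delta\omega+\frac12\sum_K\int_{\partial K}\theta^2\partial_n\omega .\tag{4.5}
$$

The last sum vanishes for Lagrange elements. For $\mathrm{CR}_0$, write $\theta|_K=\theta_e+\xi$ on a face $e$ of $K$, where $\theta_e$ is the face mean. The terms with $\theta_e^2$ cancel on interior faces and vanish on boundary faces. Since $\xi$ has zero mean on $e$, we may subtract a constant from $\partial_n\omega$ in the term with $2\theta_e\xi$. As $|\xi|\le h_K\|\nabla\theta\|_{\infty,K}$, the sum is bounded in absolute value by $C\sum_KR_K$.

*Step 4: the test function.* Let $s\in\mathcal S_h$ be the nodal interpolant of $\omega\theta$. For $\mathrm{CR}_0$ the nodes are the face barycentres. Let $\theta_K,\omega_K$ denote values at $x_K$, and write on $K$

$$
\omega\theta=\theta_K\omega+\omega_K(\theta-\theta_K)+(\omega-\omega_K)(\theta-\theta_K).
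$$

Interpolation reproduces the middle term. The gradient of the interpolation error of the first term is at most $Ch_K\sigma^{-d}|\theta_K|$. The third term and its interpolant have gradients at most $Ch_K\sigma^{1-d}\|\nabla\theta\|_{\infty,K}$. Therefore

$$
|(\nabla_h\theta,\nabla_h(\omega\theta-s))|\lesssim\sum_KR_K .
$$

Also $|s|\lesssim\|\theta\|_\infty\Psi$. Together with (4.4) and (4.5), this gives

$$
Q\lesssim\|\theta\|_\infty(f,\Psi)+\delta Q .
$$

Fix $\Lambda$ so large that the last term can be absorbed. Then $W\gtrsim h_{K_0}^{-d}$ on $K_0$, so $Q\gtrsim\|\theta\|_\infty^2$. Since $\Psi\lesssim\Phi_{K_0}$, the claim follows. ∎

Let $\Delta_K$ be the union of $K$ and its face neighbours. For piecewise polynomials define

$$
m(w,z,s)=\sum_K\|w\|_{\infty,K}\|\nabla_hz\|_{2,\Delta_K}\|s\|_{2,K}.
$$

Inverse estimates give $m(w,z,s)\lesssim\|w\|_4|z|_h\|s\|_4$.

**Corollary 4.2.** *If $\theta\in\mathcal S_h$ and $|(\nabla_h\theta,\nabla_hs)|\lesssim m(w_1,z_1,s)+m(w_2,z_2,s)$ for all $s\in\mathcal S_h$, then*

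$$
\|\theta\|_\infty\lesssim\|w_1\|_{1,h}|z_1|_h+\|w_2\|_{1,h}|z_2|_h .
$$

*Proof.* We have $m(w,z,s)\lesssim(f,|s|)$, where $f|_K=\|w\|_{\infty,K}|K|^{-1/2}\|\nabla_hz\|_{2,\Delta_K}$. By (4.1), $\Phi_K$ varies by a bounded factor on each element. Hence $(f,\Phi_K)\lesssim\|\Phi_Kw\||z|_h$, and it remains to prove $\|\Phi_Kw\|\lesssim\|w\|_{1,h}$.

For $d=2$ this follows from $\|\Phi_K\|_4\lesssim1$. For $d=3$, apply Hardy's inequality to $w^c$. For $w-w^c$, use (4.2) and the bound $\Phi_K\le c_g/h_{K'}$ on $K'$. ∎

### 4.2. Well-posedness of discrete solutions

Let $V_h=\mathrm{CR}_0^d$, $\mathcal M_h=\mathrm{CR}_0^2$ and $X_h=\{v\in V_h:\operatorname{div}_hv=0\}$. Let $\Pi_0$ be the $L^2$ projection onto piecewise constants, and let $I_h:H^1(\Omega)\to\mathrm{CR}$ preserve face means. Then $I_hX\subset X_h$, and

$$
\nabla_hI_hv=\Pi_0\nabla v,\qquad\|v-I_hv\|_r\lesssim h^{1-d/2+d/r}|v-I_hv|_h\quad(2\le r\le6).\tag{4.6}
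$$

By [17], there is a linear map $E_h:\mathrm{CR}_0\to H^1_0(\Omega)$ with $I_hE_hv=v$ and $\|\nabla E_hv\|\lesssim|v|_h$.

For $w\in X_h$, let $\tilde w$ be the lowest order Raviart–Thomas field with the same face fluxes; compare [21]. It is divergence free and has zero normal trace on $\partial\Omega$. On each element, $|\tilde w-w|\lesssim h_K|\nabla w|$ and $\|\tilde w\|_{\infty,K}\lesssim\|w\|_{\infty,K}$. With $z^{ext}$ denoting the trace from outside $K$, define

$$
c_h(w;z,s)=c(\tilde w,z,s)+\sum_K\int_{\partial K\setminus\partial\Omega}\tfrac12\big(\tilde w\cdot n_K-|\tilde w\cdot n_K|\big)(z^{ext}-z)\cdot s .\tag{4.7}
$$

The scheme seeks $u_h\in X_h$, $y_h\in I_hy_1+\mathcal M_h$ and a piecewise constant $p_h$ of zero mean such that

$$
\begin{aligned}
a(y_h;u_h,v)+c_h(u_h;u_h,v)-(p_h,\operatorname{div}_hv)&=(F(y_h)+U,v)&&\forall v\in V_h,\\
(D\nabla_hy_h,\nabla_hs)+c_h(u_h;y_h,s)&=0&&\forall s\in\mathcal M_h.
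\end{aligned}\tag{4.8}
$$

This is the scheme of [1] with one change: the advecting field is $\tilde u_h$ instead of $u_h$. This makes the normal flux single valued.

**Lemma 4.3 (The convective form).** *Let $w,w'\in X_h$. Let $z$ have components in $\mathrm{CR}$ and $s$ in $\mathrm{CR}_0$. With $r_h=c_h-c$,*

$$
c_h(w;s,s)\ge0,\qquad|c_h(w;z,s)|\lesssim\|w\|_4\|z\|_4|s|_h,\tag{4.9}
$$

$$
|c_h(w;z,s)-c_h(w';z,s)|\lesssim m(w-w',z,s),\tag{4.10}
$$

$$
|r_h(w;z,s)-r_h(w';z,s)|\lesssim h^{1/2}|w-w'|_h|z|_h|s|_h.\tag{4.11}
$$

*Proof.* Interior jumps have zero mean, so $\|[z]\|_{2,e}\lesssim h_K^{1/2}\|\nabla_hz\|_{2,\Delta_K}$ for $e\subset\partial K$. With the discrete trace inequality this gives (4.10). No boundary condition on $s$ is needed for this bound.

Elementwise integration by parts gives

$$
c_h(w;z,s)+c_h(w;s,z)=\sum_{e\ \mathrm{interior}}\int_e|\tilde w\cdot n|\,[z]\cdot[s].
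$$

Taking $z=s$ proves positivity. Both $c_h(w;s,z)$ and the right side are bounded by $Cm(w,s,z)$, which completes (4.9).

For (4.11), put $v=w-w'$. The volume part is at most $\|\tilde v-v\|_3|z|_h\|s\|_6$, and $\|\tilde v-v\|_3\lesssim h^{1-d/6}|v|_h$. In the face part the flux is constant on each face, so we may subtract from $s$ its face mean. This part is therefore at most

$$
C\sum_Kh_K\|v\|_{\infty,K}\|\nabla_hz\|_{2,\Delta_K}\|\nabla s\|_{2,K}.
$$

Finally, $h_K\|v\|_{\infty,K}\lesssim h^{1-d/6}\|v\|_6$. ∎

By (4.9), the second equation of (4.8) defines $y_h=Y_h(u_h)$. Define $N_h:X_h\to X_h'$ as before, with $Y_h,c_h$ in place of $Y,c$, and let $\|\cdot\|_*$ be the norm dual to $|\cdot|_h$. By the inf-sup condition [18], (4.8) is equivalent to $N_h(u_h)=U$, and $p_h$ is determined by $u_h$.

**Lemma 4.4 (Discrete estimates).**

*(a) For $w,w'\in X_h$, the difference $\theta=Y_h(w)-Y_h(w')$ satisfies*

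$$
|\theta|_h\lesssim\|w-w'\|_4|Y_h(w')|_h,\qquad\|\theta\|_\infty\lesssim(1+|w|_h)\,|w-w'|_h\,|Y_h(w')|_h.
$$

*(b) For $h$ below a threshold depending on $y_1$, (4.8) has a solution, and all solutions satisfy $|u_h|_h+|y_h|_h\le C(y_1)(1+\|U\|_{4/3})$. If $\|y_1\|_{H^1}$ is small, this holds for all $h$, with the bound $C(\|y_1\|_{H^1}+\|U\|_{4/3})$.*

*Proof.* (a) With $y'=Y_h(w')$,

$$
(\nabla_h(D\theta),\nabla_hs)=-c_h(w;\theta,s)-\big(c_h(w;y',s)-c_h(w';y',s)\big)\qquad\forall s\in\mathcal M_h.\tag{4.12}
$$

Testing with $\theta$ and using (4.9) and (4.10) gives the first bound. The right side of (4.12) is at most $C\big(m(w,\theta,s)+m(w-w',y',s)\big)$ in absolute value. Corollary 4.2, applied to each component of $D\theta$, gives the second bound.

(b) By (4.9), the proof of coercivity and of (2.5) applies to any $z_h\in I_hy_1+\mathcal M_h$ with sufficiently small $L^4$ norm. Take $z_h=I_hz$, where $z\in y_1+\mathcal M$ is small in $L^4$. By (4.6),

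$$
\|z_h\|_4\le\|z\|_4+Ch^{1/4}\|\nabla z\|,
$$

which is small for small $h$. If $y_1$ is small in $H^1$, the choice $z=y_1$ works for every $h$. Since $N_h$ is continuous by (a), Brouwer's theorem gives existence. ∎

**Theorem 4.5 (Discrete uniqueness).** *There is $\varepsilon>0$, depending only on $\Omega$, the coefficients and the mesh constants, such that (4.8) has exactly one solution whenever $\|y_1\|_{H^1}+\|U\|_{4/3}\le\varepsilon$.*

*Proof.* Take two solutions and put $w=u_h-u_h'$ and $\theta=y_h-y_h'$. Test the difference of the momentum equations with $w$, and discard $c_h(u_h;w,w)\ge0$. By (4.10) and Lemma 4.4, for $\varepsilon\le1$,

$$
|w|_h^2\lesssim\big(|u_h'|_h|w|_h+|\theta|_h+|u_h'|_h\|\theta\|_\infty\big)|w|_h\lesssim\varepsilon|w|_h^2 .
$$

Hence $w=0$ if $\varepsilon$ is small. ∎

We turn to the scheme of [5]. Its velocities lie in the divergence-free subspace of the Brezzi–Douglas–Marini space of degree $k$ with zero normal trace. Its scalars are continuous piecewise polynomials of degree $k$, with the boundary values of a discrete lifting $y_{1,h}$. They solve the Galerkin version of (2.2). The momentum equation uses (4.7) with $\tilde w=w$, and the interior penalty form

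$$
a_h(y;u,v)=a(y;u,v)-\sum_e\int_e\nu(y)\Big(\{\nabla_hu\}n\cdot[v]+\{\nabla_hv\}n\cdot[u]-\frac{a_0}{h_e}[u]\cdot[v]\Big),
$$

where $\{\cdot\}$ is the average. As usual, $a_0$ is fixed so large that $a_h(y;v,v)\gtrsim\|v\|_{1,h}^2$.

**Theorem 4.6 (Uniqueness for the $H(\mathrm{div})$-conforming scheme).** *There is $\varepsilon>0$, depending only on $\Omega$, the coefficients, $k$, $a_0$ and the mesh constants, such that this scheme has exactly one solution $(u_h,y_h)$ whenever $\|y_{1,h}\|_{H^1}+\|U\|_{4/3}\le\varepsilon$.*

*Proof.* The advecting fields are exactly divergence free, so the transport form $c$ is skew-symmetric. It also satisfies $|c(w,z,s)|\le m(w,z,s)$. Hence Lemma 4.4(a) holds, with velocities measured in $\|\cdot\|_{1,h}$, by the Lagrange case of Corollary 4.2.

The identity in the proof of Lemma 4.3 gives $c_h(w;v,v)\ge0$. The discrete trace and Sobolev inequalities give

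$$
|c_h(w;u,v)-c_h(w';u,v)|\lesssim\|w-w'\|_{1,h}\|u\|_{1,h}\|v\|_{1,h},
$$

$$
|a_h(y;u,v)-a_h(y';u,v)|\lesssim\|y-y'\|_\infty\|u\|_{1,h}\|v\|_{1,h}.
$$

Together with coercivity, these are all the properties used in the small-data part of Lemma 4.4(b), now with $z_h=y_{1,h}$, and in Theorem 4.5. ∎

### 4.3. A priori error analysis

We return to (4.8), with data of any size. Constants may now depend on the data and on the solution.

Let $(u,p,y)$ be a weak solution. Put

$$
u_I=I_hu,\qquad y^*=Y_h(u_I),\qquad f=U+F(y)-\mathbf K^{-1}u-(u\cdot\nabla)u .
$$

Choose $r\in[4/3,2]$ such that $f$ and $(u\cdot\nabla)y$ lie in $L^r$. The value $r=4/3$ is always allowed. With $\Pi_0^\perp=\mathrm{Id}-\Pi_0$, define

$$
\begin{aligned}
A_h={}&\|\Pi_0^\perp\nabla u\|+\|\Pi_0^\perp\nabla y\|+\|\Pi_0^\perp(\nu(y)\nabla u)\|+\|\Pi_0^\perp p\|\\
&+\|u-\tilde u_I\|_3+h^{1+d/2-d/r}\big(\|f\|_r+\|(u\cdot\nabla)y\|_r\big),\\
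B_h={}&\|(\nu(y)-\nu(y^*))\nabla u\|.
\end{aligned}
$$

**Lemma 4.7 (Consistency).** *We have $|y-y^*|_h+\|y-y^*\|_6\lesssim A_h$. For all $v\in V_h$,*

$$
\big|a(y^*;u_I,v)+c_h(u_I;u_I,v)-(p,\operatorname{div}_hv)-(F(y^*)+U,v)\big|\lesssim(A_h+B_h)|v|_h.\tag{4.13}
$$

*Moreover, $A_h+B_h\to0$ as $h\to0$. For every $u\in X$, whether or not it is a solution, $Y_h(I_hu)\to Y(u)$ in $|\cdot|_h$ and in $L^6$.*

*Proof.* Suppose that $\tau\in L^2$ and $-\operatorname{div}\tau=g\in L^r$. For $s$ with components in $\mathrm{CR}_0$,

$$
(\tau,\nabla_hs)-(g,s)=(\Pi_0^\perp\tau,\nabla_h(s-E_hs))-(g,s-E_hs).
$$

By (4.6),

$$
|(\tau,\nabla_hs)-(g,s)|\lesssim\big(\|\Pi_0^\perp\tau\|+h^{1+d/2-d/r}\|g\|_r\big)|s|_h.\tag{4.14}
$$

For $z\in\{u,y\}$, the interior jumps of $I_hz$ are those of $I_hz-z$, which has zero face means. Hence

$$
|c_h(u_I;I_hz,s)-c(u,z,s)|\lesssim\big(\|\nabla u\|\,|z-I_hz|_h+\|u-\tilde u_I\|_3\|\nabla z\|\big)|s|_h.\tag{4.15}
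$$

The function $\xi=y^*-I_hy\in\mathcal M_h$ satisfies

$$
(D\nabla_h\xi,\nabla_hs)+c_h(u_I;\xi,s)=-(D\nabla y,\nabla_hs)-c_h(u_I;I_hy,s).
$$

Take $s=\xi$, and use (4.9), (4.15) and (4.14) with $\tau=D\nabla y$. This gives the bound for $y-y^*$. It involves only those terms of $A_h$ that are defined for every $u\in X$. All terms of $A_h$ tend to zero, because $\Pi_0\to\mathrm{Id}$ strongly and $\|u-\tilde u_I\|_3\lesssim h^{1/2}\|\nabla u\|$. This proves the last assertion, and $B_h\to0$ follows by dominated convergence.

For (4.13), use (4.14) with $\tau=\nu(y)\nabla u-p\,\mathrm{Id}$ and $g=f$, together with (4.15). The remaining terms are controlled by

$$
\|\nu(y^*)\nabla_hu_I-\nu(y)\nabla u\|+\|u-u_I\|+\|y-y^*\|\lesssim A_h+B_h .\qquad∎
$$

We shall use discrete compactness. Let $h_n\to0$, and let $v_n\in\mathrm{CR}_0$ be bounded in $|\cdot|_h$. A subsequence of $E_hv_n$ converges weakly to some $v\in H^1_0(\Omega)$. By (4.6), $v_n\to v$ in $L^4$ and $\nabla_hv_n\rightharpoonup\nabla v$ in $L^2$ along it. We then write $v_n\rightharpoonup v$. Limits of fields in $X_h$ lie in $X$. By Lemmas 4.4(a) and 4.7,

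$$
v_n\in X_{h_n},\quad v_n\rightharpoonup v\quad\Longrightarrow\quad Y_{h_n}(v_n)\to Y(v)\ \text{ in }|\cdot|_h\text{ and in }L^6.\tag{4.16}
$$

**Lemma 4.8 (No spurious limits).** *Let $h_n\to0$, $U_n\rightharpoonup U$ in $L^{4/3}$, and $N_{h_n}(u_n)=U_n$. Then, along a subsequence, $|u_n-u|_h\to0$ for a solution $u$ of $N(u)=U$.*

*Proof.* By Lemma 4.4(b) we may assume $u_n\rightharpoonup u$. Put $y_n=Y_{h_n}(u_n)$. Test with $I_hv$ for $v\in X$. By (4.11) and (4.16) we can pass to the limit, and obtain $N(u)=U$. For $w_n=u_n-I_hu\rightharpoonup0$,

$$
\nu_1|w_n|_h^2\le(U_n+F(y_n),w_n)-c_h(u_n;u_n,w_n)-a(y_n;I_hu,w_n).
$$

The right side tends to zero, since $w_n\to0$ in $L^4$ and $\nu(y_n)\nabla_hI_hu\to\nu(y)\nabla u$ in $L^2$. ∎

The upwind form is not differentiable in the velocity, and the discrete temperatures need not converge uniformly. We therefore work with difference quotients in place of the implicit function argument of [9].

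**Lemma 4.9 (Local stability).** *Assume (A3), and let $u\in X$ be nonsingular. There are $\beta,\varrho,h_0>0$ such that, for $h\le h_0$,*

$$
\|N_h(v)-N_h(v')\|_*\ge\beta|v-v'|_h\qquad\text{for all }v,v'\in X_h\text{ with }|v-u|_h,\ |v'-u|_h\le\varrho .
$$

*Proof.* Otherwise there are $h_n\to0$ and $v_n\ne v_n'$, both converging to $u$ in $|\cdot|_h$, such that

$$
\|N_h(v_n)-N_h(v_n')\|_*=o(t_n),\qquad t_n=|v_n-v_n'|_h .
$$

By (4.16), $y_n=Y_h(v_n)$ and $y_n'=Y_h(v_n')$ converge to $y=Y(u)$. Put

$$
w_n=\frac{v_n-v_n'}{t_n},\quad\theta_n=\frac{y_n-y_n'}{t_n},\quad\dot\nu_n=\frac{\nu(y_n)-\nu(y_n')}{t_n},\quad\dot F_n=\frac{F(y_n)-F(y_n')}{t_n}.
$$

By Lemma 4.4(a), $\theta_n$ is bounded in $|\cdot|_h$ and in $L^\infty$. Pass to a subsequence such that $w_n\rightharpoonup w\in X$ and $\theta_n\rightharpoonup\theta$, and such that $\theta_n,y_n,y_n'$ converge almost everywhere. Divide (4.12) by $t_n$, test with $I_hs$ for $s\in\mathcal M$, and use (4.11). In the limit, $\theta=S_u(w,\nabla y)$.

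The functions $\dot\nu_n$ and $\dot F_n$ are uniformly bounded. By (A3) they converge almost everywhere to $\nu'(y)\cdot\theta$ and $F'(y)\theta$. Since $\nabla_hv_n'\to\nabla u$ in $L^2$, dominated convergence gives

$$
\dot\nu_n\nabla_hv_n'\to(\nu'(y)\cdot\theta)\nabla u,\qquad\dot F_n\to F'(y)\theta\qquad\text{strongly in }L^2.\tag{4.17}
$$

By (4.11) and our hypothesis, uniformly in $\psi\in X_h$,

$$
a(y_n;w_n,\psi)+c(v_n,w_n,\psi)+c(w_n,v_n',\psi)+(\dot\nu_n\nabla_hv_n',\nabla_h\psi)-(\dot F_n,\psi)=o(1)|\psi|_h.\tag{4.18}
$$

Taking $\psi=I_hv$ with $v\in X$ gives $N'(u)w=0$ in the limit. Hence $w=0$ and $\theta=0$.

Now take $\psi=w_n$. The two convective terms tend to zero because $\|w_n\|_4\to0$. The next two terms tend to zero by (4.17). The first term is at least $\nu_1$, which contradicts (4.18). ∎

**Theorem 4.10 (Approximation for data of arbitrary size).** *Assume (A3), and let $U\in L^{4/3}(\Omega)^d$.*

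*(i) Let $(u,p,y)$ be a weak solution with $u$ nonsingular. There is $\varrho>0$ such that, for all small $h$, (4.8) has exactly one solution with $|u-u_h|_h\le\varrho$. It satisfies*

$$
|u-u_h|_h+|y-y_h|_h+\|p-p_h\|\lesssim A_h+B_h\longrightarrow0 .\tag{4.19}
$$

*(ii) If $U$ is regular, then for all small $h$ the scheme has exactly as many solutions as (1.2), namely those given by (i).*

*(iii) In (i), if $\nabla u\in L^3$, then $B_h\lesssim A_h$. If $U\in L^2$, $u,y\in H^{1+s}$ and $p\in H^s$ with $s\in[1/2,1]$, then the error in (4.19) is $O(h^s)$.*

*Proof.* (i) Take $\beta,\varrho$ from Lemma 4.9. Let $\mathcal B\subset X_h$ be the closed ball with centre $u_I$ and radius $\varrho/2$. For small $h$, the map $N_h$ is continuous and injective on $\mathcal B$, and $N_h(\partial\mathcal B)$ has distance at least $\beta\varrho/2$ from $N_h(u_I)$. By invariance of domain,

$$
N_h(\mathcal B)\supset\{\ell\in X_h':\|\ell-N_h(u_I)\|_*<\beta\varrho/2\}.\tag{4.20}
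$$

By (4.13), $\|U-N_h(u_I)\|_*\lesssim A_h+B_h\to0$. So a solution $u_h\in\mathcal B$ exists. Lemma 4.9 gives its local uniqueness and the bound $|u_h-u_I|_h\lesssim A_h+B_h$. Lemma 4.4(a) then gives

$$
|y_h-y^*|_h+\|y_h-y^*\|_\infty\lesssim A_h+B_h .
$$

Subtract the expression in (4.13) from the first equation of (4.8). These bounds and (4.10) yield

$$
|(p_h-\Pi_0p,\operatorname{div}_hv)|\lesssim(A_h+B_h)|v|_h\qquad\forall v\in V_h .
$$

The inf-sup condition and Lemma 4.7 complete the proof of (4.19).

(ii) There are finitely many weak solutions, all nonsingular. For small $h$, the discrete solutions attached to them by (i) are distinct. If further discrete solutions existed along a sequence $h_n\to0$, Lemma 4.8 would contradict the local uniqueness in (i).

(iii) By Lemma 4.7, $B_h\le\gamma_\nu\|y-y^*\|_6\|\nabla u\|_3\lesssim A_h$.

Under the Sobolev hypotheses, $\nabla u,\nabla y\in L^q$ with $q=6/(3-2s)\in[3,6]$. So we may take $r=2$, and $\|u-\tilde u_I\|_3\lesssim h\|\nabla u\|_3$. Comparing $\nu(y)\nabla u$ with $\nu(\Pi_0y)\Pi_0\nabla u$ gives

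$$
\|\Pi_0^\perp(\nu(y)\nabla u)\|\lesssim\|\Pi_0^\perp\nabla u\|+\|y-\Pi_0y\|_6\|\nabla u\|_3 .
$$

The local Poincaré–Sobolev inequality gives $\|y-\Pi_0y\|_6\lesssim h^s\|\nabla y\|_q$. The remaining terms of $A_h$ are $O(h^s)$ by the standard estimates for $\Pi_0$. ∎

With $s=1/2+\delta$, part (iii) gives for (4.8) the state error rate of [1, 2]. It needs neither small data nor a hypothesis on the discrete solution.

## 5. Numerical analysis of the control problem

We keep the assumptions of Section 4 and assume (A3). Let $\mathcal U_{h,ad}$ be either $\mathcal U_{ad}$ (implicit discretization) or, when the bounds are constant, the set of its piecewise constant elements (explicit discretization). The discrete problem minimizes $J(u_h,Y_h(u_h),U_h)$ over $X_h\times\mathcal U_{h,ad}$ subject to $N_h(u_h)=U_h$. We prove convergence of the controls, but no rate.

**Theorem 5.1 (Convergence of optimal controls).** *Suppose that some global minimizer of (1.1)–(1.2) has a nonsingular state. This holds in particular if $y_1$ and the bounds $U_a,U_b$ are small. Then discrete global minimizers exist for small $h$, and their costs converge to the optimal value. Every sequence of them with $h\to0$ has a subsequence along which*

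$$
\|U_h-U\|+|u_h-u|_h+|y_h-y|_h\to0
$$

*for a global minimizer $(u,y,U)$ of (1.1)–(1.2).*

*Proof.* Existence follows from Lemma 4.4(b), the finite dimension of $X_h$ and the weak compactness of $\mathcal U_{h,ad}$.

Let $(\bar u,\bar U)$ be a minimizer with $\bar u$ nonsingular, and let $\bar J$ be its cost. Take the control $\bar U$ in the implicit case and $\Pi_0\bar U$ in the explicit case. By (4.13), (4.20) and Lemma 4.9, for small $h$ this control has a discrete state, and these states converge to $\bar u$. Hence the discrete optimal values $J_h$ satisfy $\limsup J_h\le\bar J$.

Given discrete minimizers, extract a subsequence with $U_h\rightharpoonup U\in\mathcal U_{ad}$ in $L^2$. By Lemma 4.8 and (4.16), the states converge strongly along a further subsequence to a state $(u,y)$ of $U$. Therefore

$$
\bar J\le J(u,y,U)\le\liminf J_h\le\limsup J_h\le\bar J .
$$

So $(u,y,U)$ is optimal and $\|U_h\|\to\|U\|$, which gives strong convergence of the controls. Since every sequence has such a subsequence, $J_h\to\bar J$. ∎
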